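\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\indi}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\Px}{P_{\mathtt{x}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bY}{\bm{Y}}

\title{\bf A Short Route to Finite Size Corrections and Likelihood Ratio Fluctuations in the Spiked Wigner Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Alaoui, Krzakala and Jordan proved two results on the rank-one spiked Wigner model with a bounded prior: an expansion of the Kullback--Leibler divergence between the planted and null models with error $\bigo(N^{-1/2})$, and a central limit theorem for the log-likelihood ratio up to the reconstruction threshold. We give short, self-contained proofs of both under the original hypotheses, and restore a term missing from the expansion above the threshold. Exponential concentration of the overlap follows from Cauchy--Schwarz and Kahane's inequality for fractional moments. The expansion then follows from one approximate Stein identity. The central limit theorem follows from a truncated second moment, and needs neither the cavity method nor a rate of convergence for the overlap.
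\end{abstract}

\section{Introduction}

A low-rank matrix observed through noise has been the standard test case for high-dimensional principal component analysis since \citet{johnstone}. The top eigenvalue reveals the signal only above a spectral threshold \citep{bbp,peche}. For some priors other procedures succeed earlier, so the limits of inference have to be read from the likelihood ratio. The second moment of this ratio is easy to write down, but rare events can dominate it, and the bounds of \citet{banks} and \citet{perry} do not reach the true threshold for every prior.

For the spiked Wigner model, \citet{ekj17} computed the constant-order term of the expected log-likelihood ratio, and proved that the log-likelihood ratio is asymptotically Gaussian up to the reconstruction threshold. Their proof has three layers. The first localizes the overlap, using a bound on the Franz--Parisi potential, two concentration inequalities, a nested case analysis, and an interpolation between the prior and its symmetrization. The second consists of cavity computations for the second and fourth moments of the overlap. The third is another cavity argument, which decouples the overlap from the log-likelihood ratio. In \citet{ekj20} the authors shorten the proof of the central limit theorem by using characteristic functions, but they still need the decoupling argument and the optimal bound on the fourth moment. Other proofs, through signed cycles \citep{banerjee} or multigraph expansions \citep{choo}, impose second moment conditions on the prior and do not cover the whole range.

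In this paper we replace the first layer by one inequality between fractional moments, reduce the second to one identity, and replace the third by an $L^2$ computation which does not depend on the second.

\subsection{Setup and summary of the results}

Let $\Px$ be a probability measure on $[-M,M]$ and let $\pi=\Px^{\otimes N}$. We write $\P_\lambda$ for the law of
\[
Y_{ij}=\sqrt{\lambda/N}\,x_i^*x_j^*+W_{ij},\qquad 1\le i<j\le N,
\]
where $\bx^*\sim\pi$ and the $W_{ij}$ are independent standard Gaussians. The likelihood ratio is
\begin{equation}\label{eq:L}
L=\frac{\rmd\P_\lambda}{\rmd\P_0}(\bY)=\int\exp\Big(\sqrt{\frac{\lambda}{N}}\sum_{i<j}Y_{ij}x_ix_j-\frac{\lambda}{2N}\sum_{i<j}x_i^2x_j^2\Big)\,\rmd\pi(\bx).
\end{equation}
Theorem~\ref{thm:fsc} expands $\KL(\P_\lambda,\P_0)=\E_{\P_\lambda}\log L$, and Theorem~\ref{thm:clt} gives the limit law of $\log L$. There are three steps.

First, the probability of an atypical overlap is the mean of a ratio of two partition functions. By Cauchy--Schwarz it suffices to bound a moment of order $\theta\in(0,1)$ of the numerator and a moment of order $-\theta$ of the denominator. The latter is a moment of order $1-\theta$ under the null. Both powers are now concave, so the inequality of \citet{kahane} bounds both by scalar quantities. A relative entropy identity handles negative overlaps.

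Second, we show that the centered overlap approximately satisfies the Gaussian integration by parts formula. The test function $u^3$ controls the error terms, and the test function $u$ gives the variance. This is our only use of the cavity method.

Third, we multiply $L$ by the posterior probability that two samples are nearly orthogonal. Below the threshold this changes $L$ by $o(1)$ in $L^1$. The second moment of the result is exhausted by the first Taylor coefficients of $L$ in $\sqrt\lambda$, whose limit law follows from the ordinary central limit theorem.

\paragraph{Sources of the ideas.}
The interpolation path and the sum rule come from \citet{guerra} and \citet{kxz}. The comparison field used at a given overlap is that of \citet{ekj17}; see also \citet{ek18}. The cavity interpolation is Talagrand's \citeyearpar{talagrand}. Its planted version, the resulting $3\times3$ system, and the use of a tail bound to absorb a higher moment are due to \citet{ekj17}. \citet{camilli} use the same method to prove a central limit theorem for the overlaps. Truncation by the posterior overlap was developed for sparse graphical models by \citet{coja} and \citet{mss}, who combine it with small subgraph conditioning \citep{janson}. In place of cycle counts we use the low-degree likelihood ratio \citep[see][]{kwb}, whose limiting norm in this model was computed by \citet{moitra}. Coefficientwise convergence to the exponential of a Gaussian series appears, for characteristic polynomials, in \citet{bcg}. No result of these papers is assumed below.

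\subsection{Background}

\paragraph{The $\RS$ formula.}
Let $z\sim\normal(0,1)$ and $x^*\sim\Px$ be independent. For $r\ge0$ and $h\in\R$, set
\[
\zeta(r,h)=\int e^{\sqrt r zx+hxx^*-rx^2/2}\,\rmd\Px(x),\qquad
\bar\psi(r,h)=\E\log\zeta(r,h),\qquad \psi(r)=\bar\psi(r,r).
\]
Let $\langle\cdot\rangle_r$ be the posterior average given $\sqrt r x^*+z$. We recall in Section~\ref{sec:guerra} why
\begin{equation}\label{eq:psi}
2\psi'(r)=\E\langle x\rangle_r^2=\E[x^*\langle x\rangle_r],\qquad
2\psi''(r)=\E\big[(\langle x^2\rangle_r-\langle x\rangle_r^2)^2\big].
\end{equation}
In particular $\psi$ is nondecreasing and convex. The replica-symmetric potential and formula are
\[
F(\lambda,q)=\psi(\lambda q)-\frac{\lambda q^2}{4},\qquad \phi_{\RS}(\lambda)=\max_{q\ge0}F(\lambda,q).
\]
It is known that $N^{-1}\KL(\P_\lambda,\P_0)\to\phi_{\RS}(\lambda)$ \citep{barbier,lm}. We will not use this fact.

\paragraph{The reconstruction threshold.}
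Wherever $\phi_{\RS}$ is differentiable, $F(\lambda,\cdot)$ has a unique maximizer $q^*(\lambda)$. With the convention $\sup\emptyset=0$, let
\[
\lambda_c=\sup\{\lambda>0:q^*(\lambda)=0\},\qquad
\A=\{\lambda>0:\phi_{\RS}\text{ is twice differentiable at }\lambda\}.
\]
The uniqueness of $q^*$ and the following calculus lemma are proved in the Appendix.

\begin{lemma}\label{lem:scalar}
We have $(0,\lambda_c)\subset\A$, and $q^*=0$ on this interval. If $\lambda\in\A\setminus\{\lambda_c\}$ and $q=q^*(\lambda)$, then $q=2\psi'(\lambda q)$ and $2\lambda\psi''(\lambda q)<1$.
\end{lemma}

\section{Main results}

\subsection{Finite size corrections}

Fix $\lambda\in\A\setminus\{\lambda_c\}$ and write $q=q^*(\lambda)$. With $r=\lambda q$, define
\[
a(0)=\E\langle x^2\rangle_r^2-q^2,\qquad
a(1)=\E\big[\langle x^2\rangle_r\langle x\rangle_r^2\big]-q^2,\qquad
a(2)=\E\langle x\rangle_r^4-q^2,
\]
\[
\mu_1=\lambda\big(a(0)-2a(1)+a(2)\big),\qquad \mu_2=\lambda\big(a(0)-3a(1)+2a(2)\big).
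\]
Since $a(1)\ge a(2)$ and $\mu_1=2\lambda\psi''(\lambda q)$, Lemma~\ref{lem:scalar} gives $\mu_2\le\mu_1<1$. We may therefore set
\begin{equation}\label{eq:psiRS}
\psi_{\RS}(\lambda)=\frac14\Big(\log(1-\mu_1)-2\log(1-\mu_2)+\lambda\frac{4a(1)-3a(2)}{1-\mu_1}-\lambda\big(a(0)+q^2\big)\Big).
\end{equation}

\begin{theorem}\label{thm:fsc}
Let $\lambda\in\A$. Suppose that $\lambda<\lambda_c$, or that $\lambda>\lambda_c$ and $\Px$ is not symmetric about the origin. Then
\[
\KL(\P_\lambda,\P_0)=N\phi_{\RS}(\lambda)+\psi_{\RS}(\lambda)+\bigo(N^{-1/2}).
\]
\end{theorem}

\paragraph{A correction to the constant.}
This is Theorem~2 of \citet{ekj17}, except that the formula printed there has $a(0)$ where the last term of \eqref{eq:psiRS} has $a(0)+q^2$. The two agree below $\lambda_c$, and above $\lambda_c$ the extra term is necessary. For example, if $\Px=\delta_1$ then $q=1$, $\phi_{\RS}=\lambda/4$ and every $a(i)$ vanishes, while
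\[
\KL(\P_\lambda,\P_0)=\frac{\lambda}{2N}\binom N2=\frac{N\lambda}{4}-\frac\lambda4 .
\]
The slip is in Lemma~9 of that paper, where $\E\langle x^2x^{*2}\rangle_r$ is identified with $a(0)$ instead of $a(0)+q^2$.

\subsection{Fluctuations below the threshold}

For $|y|<1$ let $\mu(y)=\frac14(-\log(1-y)-y)=\sum_{j\ge2}y^j/(4j)$. We write $\rightsquigarrow$ for convergence in law as $N\to\infty$.

\begin{theorem}\label{thm:clt}
Suppose that $\Px$ has mean zero and variance one, and let $0<\lambda<\lambda_c$. Then $\lambda<1$, and
\begin{itemize}
\item[(i)] $\log L\rightsquigarrow\normal(\mu(\lambda),2\mu(\lambda))$ under $\P_\lambda$;
\item[(ii)] $\log L\rightsquigarrow\normal(-\mu(\lambda),2\mu(\lambda))$ under $\P_0$.
\end{itemize}
\end{theorem}

This contains Theorem~4 of \citet{ekj17}, in which (ii) is restricted to the Rademacher prior and quoted from \citet{alr}. The general form is Theorem~2 of \citet{ekj20}. Both papers also obtain, in the course of their proofs, rates of convergence for the moments or the characteristic function of $\log L$. We do not pursue those refinements.

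\section{Overlap convergence}

From now on $\lambda$ and $\Px$ satisfy the hypotheses of Theorem~\ref{thm:fsc}. The constants $C,c>0$, and those implicit in $\bigo(\cdot)$, never depend on $N$ or on an interpolation parameter.

\paragraph{Kernels and replicas.}
A \emph{kernel} is a function $K(\bx,\bx')=T(\bx)\cdot T(\bx')$, where $T$ is a continuous map from $[-M,M]^N$ to a Euclidean space. Given a standard Gaussian vector $\bm g$ in that space, define the weights and the partition function
\[
\ell(\bx)=e^{\bm g\cdot T(\bx)-K(\bx,\bx)/2},\qquad Z=\int\ell\,\rmd\pi .
\]
The law of $\ell$ depends only on $K$. Let $\langle\cdot\rangle$ denote the average over independent \emph{replicas} $\bx^{(1)},\bx^{(2)},\dots$ with law $\ell\,\rmd\pi/Z$, and put
\[
\nu(f)=\E\big[Z\langle f\rangle\big].
\]
Here $\E$ is the null expectation and $Z$ is the likelihood ratio of the observation $T(\bx^*)+\bm g$. Hence $\nu$ is the law of posterior samples in the planted model. It is symmetric in the replicas, and the spike does not appear in it. We write $R(\bx,\bx')=\bx\cdot\bx'/N$ for the overlap. For any function $D$ of two configurations, $D_{l,l'}$ stands for $D(\bx^{(l)},\bx^{(l')})$.

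For $t\in[0,1]$ let $\nu_t$ correspond to the kernel
\begin{equation}\label{eq:Kt}
K_t(\bx,\bx')=\frac{t\lambda}{N}\sum_{i<j}x_ix_jx_i'x_j'+(1-t)\lambda q\sum_i x_ix_i'
=Nk_t(R)-\frac{t\lambda}{2N}\sum_i(x_ix_i')^2,
\end{equation}
where $k_t(m)=t\lambda m^2/2+(1-t)\lambda qm$. At $t=1$, $Z$ is the likelihood ratio $L$ under $\P_0$. At $t=0$ we have $N$ independent scalar channels.

\begin{proposition}\label{prop:tail}
For every $\epsilon>0$ there are $C,c>0$ such that $\nu_t(|R_{1,2}-q|\ge\epsilon)\le Ce^{-cN}$ for all $t\in[0,1]$.
\end{proposition}

\begin{proposition}\label{prop:var}
Uniformly in $t\in[0,1]$,
\[
N\nu_t\big((R_{1,2}-q)^2\big)=\Delta(t)+\bigo(N^{-1/2}),\qquad
\nu_t\big((x_N^{(1)}x_N^{(2)})^2\big)=a(0)+q^2+\bigo(N^{-1/2}),
\]
where
\[
\lambda\Delta(t)=-\frac{\mu_1}{1-t\mu_1}+\frac{2\mu_2}{1-t\mu_2}+\lambda\frac{4a(1)-3a(2)}{(1-t\mu_1)^2}.
\]
\end{proposition}

These are proved in Sections~\ref{sec:main} and~\ref{sec:cavity}. A reader interested only in Theorem~\ref{thm:clt} needs Proposition~\ref{prop:tail} at $t=1$, $q=0$, and can skip Section~\ref{sec:cavity}.

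\section{The interpolation method}

\subsection{Interpolation between two kernels}\label{sec:guerra}

For an array $D$ indexed by unordered pairs of replicas, let
\[
\Sigma_n(D)=\sum_{l<l'\le n}D_{l,l'}-(n-1)\sum_{l\le n}D_{l,n+1}+\binom n2D_{n+1,n+2}.
\]
The next lemma is classical. Part (c) is a case of Kahane's inequality.

\begin{lemma}\label{lem:interp}
Let $K^0,K^1$ be kernels and $D=K^1-K^0$. For $s\in[0,1]$ let $\ell^s,Z^s,\nu^s$ correspond to the kernel $K^0+sD$.
\begin{itemize}
\item[(a)] $\frac{\rmd}{\rmd s}\E[Z^s\log Z^s]=\frac12\nu^s(D_{1,2})$.
\item[(b)] $\frac{\rmd}{\rmd s}\nu^s(f)=\nu^s\big(f\,\Sigma_n(D)\big)$ for every bounded function $f$ of $n$ replicas.
\item[(c)] If $D\ge-\kappa$ everywhere, then for every finite measure $\rho$ and every $\theta\in(0,1)$,
\[
\E\Big(\int\ell^1\rmd\rho\Big)^\theta\le e^{\theta(1-\theta)\kappa/2}\,\E\Big(\int\ell^0\rmd\rho\Big)^\theta .
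\]
\end{itemize}
\end{lemma}

\begin{proof}
Realize the Gaussian field in $\ell^s$ as $X_s=\sqrt{1-s}\,X_0+\sqrt s\,X_1$, with independent fields of covariances $K^0$ and $K^1$. Then $\E[\partial_sX_s(\bx)X_s(\bx')]=D(\bx,\bx')/2$. Let $G$ be a smooth function of finitely many integrals $Z_j=\int\ell^s\rmd\rho_j$ against nonzero finite measures. Differentiate $\E G$ and integrate by parts in the Gaussian variables. The term in which both derivatives fall on the same weight cancels the derivative of its normalization, and we are left with
\begin{equation}\label{eq:master}
\frac{\rmd}{\rmd s}\E G=\frac12\sum_{j,k}\E\Big[\partial_{j}\partial_kG\iint D(\bx,\bx')\,\ell^s(\bx)\ell^s(\bx')\,\rmd\rho_j(\bx)\,\rmd\rho_k(\bx')\Big].
\end{equation}
By Jensen's inequality, all positive and negative moments of $Z_j$ are bounded uniformly in $s$. For the functions $G$ below this justifies the computation, and its extension to $s=0,1$ by continuity.

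For (a), take $G=Z\log Z$. For (b), take $G=Z_1\cdots Z_nZ^{1-n}$ with $\rho_l=\delta_{\bx^{(l)}}$, and integrate against $f\,\rmd\pi^{\otimes n}$. For (c), take $G=Z_1^\theta$ with $\rho_1=\rho$. Then \eqref{eq:master} gives $\frac{\rmd}{\rmd s}\E G\le\frac12\theta(1-\theta)\kappa\E G$.
\end{proof}

For $N=1$ and the kernel $rxx'$ we have $\E[Z\log Z]=\psi(r)$. Part (a), followed by part (b) with $f=x^{(1)}x^{(2)}$, gives \eqref{eq:psi}.

\begin{proof}[Proof of Theorem~\ref{thm:fsc}]
Along the path $K_t$, the quantity $\E[Z\log Z]$ goes from $N\psi(\lambda q)$ to $\KL(\P_\lambda,\P_0)$. Apply Lemma~\ref{lem:interp}(a), complete the square, and use the symmetry between sites:
\[
\KL(\P_\lambda,\P_0)=NF(\lambda,q)+\frac\lambda4\int_0^1\Big[N\nu_t\big((R_{1,2}-q)^2\big)-\nu_t\big((x_N^{(1)}x_N^{(2)})^2\big)\Big]\rmd t .
\]
By Proposition~\ref{prop:var}, the last term is within $\bigo(N^{-1/2})$ of $\frac\lambda4\big(\int_0^1\Delta(t)\,\rmd t-a(0)-q^2\big)=\psi_{\RS}(\lambda)$.
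\end{proof}

\subsection{The main estimate: two fractional moments}\label{sec:main}

We need one fact about the scalar channel.

\begin{lemma}\label{lem:mismatch}
If $|h|\le r$ then $\bar\psi(r,h)\le\psi(r)$. The inequality is strict if $h\ne r$ and $\Px$ is not symmetric.
\end{lemma}

\begin{proof}
We may assume $r>0$. Let $\mathsf P_b$ be the law of $bx^*+z$, so that $\KL(\mathsf P_b,\mathsf P_0)=\psi(b^2)$ for all real $b$. The variable $\zeta(r,h)$ is the density $\rmd\mathsf P_{\sqrt r}/\rmd\mathsf P_0$ evaluated at $hx^*/\sqrt r+z$. Hence
\[
\bar\psi(r,h)=\psi(h^2/r)-\KL\big(\mathsf P_{h/\sqrt r},\mathsf P_{\sqrt r}\big)\le\psi(r).
\]
If equality holds then $\mathsf P_{h/\sqrt r}=\mathsf P_{\sqrt r}$, so $hx^*$ and $rx^*$ have the same characteristic function. For $h=-r$ this says that $\Px$ is symmetric. For $|h|<r$ it forces $\Px=\delta_0$, which is also symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
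\emph{Reduction to the scalar channel.} Let $\ell$ and $Z$ correspond to $K_t$. For $p\ge0$, bounding $k_t$ below by its tangent at $p$ gives
\[
k_t'(p)\,\bx\cdot\bx'-\tfrac12Nt\lambda p^2-\tfrac12\lambda M^4\le K_t(\bx,\bx')\le Nk_t\big(R(\bx,\bx')\big).
\]
Since $k_t'(p)\ge0$, the function $k_t'(p)\,\bx\cdot\bx'$ is a kernel, and its weights factorize over the sites. Let $\bx^*\sim\pi$ be independent of $\bm g$. Lemma~\ref{lem:interp}(c), applied conditionally on $\bx^*$, yields for $h\in\R$ and $\theta\in(0,1)$
\begin{equation}\label{eq:frac}
\E\Big(\int\ell(\bx)e^{h\bx\cdot\bx^*}\rmd\pi(\bx)\Big)^\theta\le Ce^{N\Lambda_t(p,h,\theta)},
\end{equation}
where
\[
\Lambda_t(p,h,\theta)=\theta(1-\theta)\frac{t\lambda p^2}{4}+\log\E\big[\zeta(k_t'(p),h)^\theta\big].
\]
For an interval $I$ put
\[
Z_I^*=\int\indi\{R(\bx,\bx^*)\in I\}\,\ell(\bx)e^{K_t(\bx,\bx^*)}\rmd\pi(\bx),\qquad Z^*=Z^*_{\R}.
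\]
Tilting the law of $\bm g$ by $\ell(\bx^*)$ shifts $\bm g$ by $T(\bx^*)$, which multiplies $\ell(\bx)$ by $e^{K_t(\bx,\bx^*)}$. Therefore
\[
\nu_t(R_{1,2}\in I)=\E[Z_I^*/Z^*]\qquad\text{and}\qquad\E\big[(Z^*)^{-\theta}\big]=\E\big[Z^{1-\theta}\big].
\]
The ratio $Z_I^*/Z^*$ is at most one, hence at most its own power $\theta/2$. By Cauchy--Schwarz and two applications of \eqref{eq:frac},
\begin{equation}\label{eq:key}
\nu_t(R_{1,2}\in I)^2\le\E\big[(Z_I^*)^\theta\big]\,\E\big[Z^{1-\theta}\big]\le C\exp\Big(N\sup_{m\in I}\Gamma(t,m)\Big),
\end{equation}
where
\[
\Gamma(t,m)=\theta\big(k_t(m)-hm\big)+\Lambda_t(p,h,\theta)+\Lambda_t(q,0,1-\theta).
\]

\emph{Choice of the parameters.} We claim that for each $t\in[0,1]$ and $m\ne q$, some choice of $(p,h,\theta)$ makes $\Gamma(t,m)$ negative. Note that $k_t'(q)=\lambda q$, that $\E\zeta(r,0)=1$, and that $\E[\zeta(r,0)\log\zeta(r,0)]=\psi(r)$. So $\Gamma$ vanishes at $\theta=0$, and its derivative in $\theta$ there is
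\[
J(p,h)=k_t(m)-hm+\frac{t\lambda}{4}(p^2+q^2)+\bar\psi(k_t'(p),h)-\psi(\lambda q).
\]
It suffices to make $J$ negative.

If $t=0$, then $J$ vanishes at $h=\lambda q$. Its derivative in $h$ at that point is $q-m\ne0$, by \eqref{eq:psi} and Lemma~\ref{lem:scalar}. A nearby value of $h$ therefore works.

If $t>0$, take $p=|m|$ and $h=k_t'(m)$. Let $r=k_t'(p)=(1-t)\lambda q+t\lambda|m|$, so that $|h|\le r$. By convexity of $\psi$,
\[
J=\bar\psi(r,h)-\psi(\lambda q)+\frac{t\lambda}{4}(q^2-m^2)
\le\big[\bar\psi(r,h)-\psi(r)\big]+t\big[F(\lambda,|m|)-F(\lambda,q)\big].
\]
Both brackets are nonpositive, and the second is negative unless $m=-q<0$. In that case $\lambda>\lambda_c$, so $\Px$ is not symmetric, and $h\ne r$. The first bracket is then negative by Lemma~\ref{lem:mismatch}. This proves the claim.

For fixed $(p,h,\theta)$ the function $\Gamma$ is continuous in $(t,m)$. The compact set $\{(t,m):0\le t\le1,\ |m|\le M^2,\ |m-q|\ge\epsilon\}$ is thus covered by finitely many rectangles, on each of which one choice of parameters gives $\Gamma\le-2c<0$. We conclude by applying \eqref{eq:key} on each rectangle.
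\end{proof}

\section{The cavity method}\label{sec:cavity}

\subsection{Preliminary bounds}

Fix $t$, and write $\nu=\nu_t$ and $\tau=t\lambda$. For a pair $e=\{l,l'\}$ of distinct replicas, let
\[
u_e=R_{l,l'}-q,\qquad \xi_e=x_N^{(l)}x_N^{(l')},\qquad v_e=u_e-\xi_e/N .
\]
We abbreviate $u=u_{1,2}$ and $v=v_{1,2}$. The variables $v_e$ do not involve the last site, and
\[
K_t(\bx^{(1)},\bx^{(2)})=K^-_{1,2}+\lambda q\,\xi_{1,2}+\tau v_{1,2}\xi_{1,2},
\]
where the kernel $K^-$ collects the terms of \eqref{eq:Kt} that do not involve the last site. Let $\nu^s$ be obtained by multiplying the third term by $s\in[0,1]$, so that $\nu^1=\nu$. By Lemma~\ref{lem:interp}(b),
\begin{equation}\label{eq:cavity}
\frac{\rmd}{\rmd s}\nu^s(f)=\tau\,\nu^s\big(f\,\Sigma_n(v_\bullet\xi_\bullet)\big)
\end{equation}
for a bounded function $f$ of $n$ replicas. The bullet marks the pair over which $\Sigma_n$ sums.

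At $s=0$ the weights factorize. Under $\nu^0$ the last coordinates are thus independent of the others, and they are posterior samples from the scalar channel with $r=\lambda q$. Lemma~\ref{lem:scalar} gives $\nu^0(\xi_e)=q$. The covariance $\kappa_{e,e'}=\nu^0((\xi_e-q)\xi_{e'})$ equals $a(0)$, $a(1)$ or $a(2)$ according as $|e\cap e'|$ is $2$, $1$ or $0$. Equivalently,
\begin{equation}\label{eq:kappa}
\kappa_{e,e'}=\alpha\indi\{e=e'\}+\beta|e\cap e'|+\gamma,
\end{equation}
with $\alpha=\mu_1/\lambda$, $\beta=a(1)-a(2)=(\mu_1-\mu_2)/\lambda$ and $\gamma=a(2)$.

Say that a function of a fixed number of replicas has \emph{order $j$} if its absolute value is at most $C(N^{-1/2}+\sum_e|u_e|)^j$, where the sum is over the pairs of these replicas. Thus $u_e$ and $v_e$ have order $1$, their difference has order $2$, and orders add under multiplication. Let
\[
\delta_j=\nu(|u|^j)+N^{-j/2}.
\]
The multiplier in \eqref{eq:cavity} is bounded, so Gr\"onwall's lemma gives $\nu^s(|f|)\le C\nu(|f|)\le C\delta_j$ when $f$ has order $j$. The multiplier also has order $1$, so each derivative in $s$ raises the order by one. Taylor's formula now gives, for $f$ of order $j$,
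\begin{align}
\nu(f)&=\nu^0(f)+\bigo(\delta_{j+1}),\label{eq:t1}\\
\nu(f)&=\nu^0(f)+\tau\,\nu^0\big(f\,\Sigma_n(v_\bullet\xi_\bullet)\big)+\bigo(\delta_{j+2}).\label{eq:t2}
\end{align}

\subsection{A Stein identity for the overlap}

\begin{lemma}\label{lem:stein}
For each fixed integer $k\ge1$,
\[
\nu(u^{k+1})=\frac{k\Delta(t)}{N}\,\nu(u^{k-1})+\bigo(\delta_{k+2}).
\]
\end{lemma}

\begin{proof}
Write $\simeq$ for equality up to $\bigo(\delta_{k+2})$. Set $X_e=\nu(u^ku_e)$ and $d=\frac kN\nu(u^{k-1})$. For a pair $e\subset\{1,2,3,4\}$, the symmetry between sites and the binomial formula give
\[
X_e=\nu\big(u^k(\xi_e-q)\big)\simeq\frac kN\,\nu\big(v^{k-1}\xi_{1,2}(\xi_e-q)\big)+\nu\big(v^k(\xi_e-q)\big).
\]
Apply \eqref{eq:t1} to the first term, which has order $k+1$. Apply \eqref{eq:t2} to the second, which has order $k$ and mean zero under $\nu^0$. By independence,
\[
X_e\simeq\kappa_{e,\{1,2\}}\frac kN\,\nu^0(v^{k-1})+\tau\,\Sigma_4\big(\kappa_{e,\bullet}\,\nu^0(v^kv_\bullet)\big).
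\]
Every term on the right has order $k+1$. At a cost $\bigo(\delta_{k+2})$ we may replace $\nu^0$ by $\nu$, and then each $v_{e'}$ by $u_{e'}$. This gives
\begin{equation}\label{eq:X}
X_e\simeq\kappa_{e,\{1,2\}}\,d+\tau\,\Sigma_4(\kappa_{e,\bullet}X_\bullet).
\end{equation}

By symmetry between replicas, $X$ takes only the values $A_0=X_{1,2}$, $A_1=X_{1,3}$ and $A_2=X_{3,4}$. Put
\[
U=A_0-2A_1+A_2,\qquad V=A_0-3A_1+2A_2 .
\]
Then $\Sigma_4(X)=(A_0+4A_1+A_2)-3(2A_1+2A_2)+6A_2=U$. The pairs containing a given replica $l$ contribute $A_0-A_1$ to this sum if $l\in\{1,2\}$, and $2(A_1-A_2)$ if $l\in\{3,4\}$. By \eqref{eq:kappa}, the relations \eqref{eq:X} therefore read
\begin{align*}
A_0&\simeq a(0)d+\tau\big[\alpha A_0+2\beta(A_0-A_1)+\gamma U\big],\\
A_1&\simeq a(1)d+\tau\big[\alpha A_1+\beta(A_0+A_1-2A_2)+\gamma U\big],\\
A_2&\simeq a(2)d+\tau\big[\alpha A_2+4\beta(A_1-A_2)+\gamma U\big].
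\end{align*}
Taking the combinations that define $U$ and $V$, we find $U\simeq\alpha(d+\tau U)$ and $V\simeq(\alpha-\beta)(d+\tau V)$. Since $1-t\mu_2\ge1-t\mu_1\ge1-\mu_1>0$, it follows that
\[
d+\tau U\simeq\frac{d}{1-t\mu_1},\qquad d+\tau V\simeq\frac{d}{1-t\mu_2}.
\]
Finally, $A_0-A_1=2U-V$ and $a(0)=\alpha+2\beta+\gamma$, so the first relation becomes
\[
(1-t\mu_1)A_0\simeq\alpha d+(4\beta+\gamma)(d+\tau U)-2\beta(d+\tau V)
\simeq\Big(\alpha+\frac{4\beta+\gamma}{1-t\mu_1}-\frac{2\beta}{1-t\mu_2}\Big)d .
\]
This says $A_0\simeq\Delta(t)d$, because $4\beta+\gamma=4a(1)-3a(2)$ and $\frac{\lambda\beta}{(1-t\mu_1)(1-t\mu_2)}=\frac{\mu_1}{1-t\mu_1}-\frac{\mu_2}{1-t\mu_2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Lemma~\ref{lem:stein} with $k=3$ gives, for some constant $C_0$,
\[
\nu(u^4)\le C_0\big(N^{-1}\nu(u^4)^{1/2}+\nu(|u|^5)+N^{-5/2}\big).
\]
Proposition~\ref{prop:tail} with $\epsilon=1/(2C_0)$ gives $C_0\nu(|u|^5)\le\frac12\nu(u^4)+Ce^{-cN}$. Hence $\nu(u^4)=\bigo(N^{-2})$, and so $\delta_j=\bigo(N^{-j/2})$ for $j\le4$. The first assertion is now Lemma~\ref{lem:stein} with $k=1$. The second is \eqref{eq:t1} with $f=\xi_{1,2}^2$ and $j=0$.
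\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}

Here $q=0$, $a(0)=1$ and $a(1)=a(2)=0$, so $\lambda=\mu_1<1$. We work under $\P_0$ and write
\[
Q(\bx,\bx')=\frac1N\sum_{i<j}x_ix_jx_i'x_j'=\frac N2R(\bx,\bx')^2-\frac1{2N}\sum_i(x_ix_i')^2 .
\]
Let $\E_\pi$ denote expectation over independent samples $\bx^{(l)}$ from the \emph{prior}. The products $x_1^{(l)}x_1^{(l')}$, $l<l'$, are then bounded, centered and orthonormal. By the central limit theorem and the law of large numbers,
\begin{equation}\label{eq:Q}
(Q_{l,l'})_{l<l'\le n}\rightsquigarrow\big(\tfrac12(g_{l,l'}^2-1)\big)_{l<l'\le n},
\end{equation}
where the $g_{l,l'}$ are independent standard Gaussians. All moments converge as well, by Hoeffding's inequality. Note also that $\E e^{y(g_{1,2}^2-1)/2}=e^{2\mu(y)}$ for $|y|<1$.

\subsection{The Taylor coefficients of the likelihood ratio}

Let $\mathcal L(b)=\sum_{d\ge0}b^dL_d$ be the right side of \eqref{eq:L} with $\sqrt\lambda$ replaced by $b\in\mathbb C$. By the generating function of the Hermite polynomials, $L_d$ is a mixture of Hermite polynomials of degree $d$ in linear forms of $\bY$. So $L_d$ is a polynomial of degree at most $d$, and it is orthogonal to all polynomials of degree less than $d$. With independent standard Gaussians $g_j$, define for $|b|<1$
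\[
\mathcal L^\infty(b)=\exp\sum_{j\ge2}\Big(\frac{b^jg_j}{\sqrt{2j}}-\frac{b^{2j}}{4j}\Big)=\sum_{d\ge0}b^dL_d^\infty .
\]
For fixed $N$, the absolute moments of $\mathcal L(b)$ and $\mathcal L^\infty(b)$ are locally bounded in $b$. By Cauchy's estimates, both Taylor series converge in $L^p$ for every finite $p$.

\begin{lemma}\label{lem:coef}
For each $k$, the vector $(L_1,\dots,L_k)$ converges to $(L_1^\infty,\dots,L_k^\infty)$ in law and in all mixed moments.
\end{lemma}

\begin{proof}
For $|b_1|,\dots,|b_n|<1$, Gaussian integration gives
\[
\E\prod_{l\le n}\mathcal L(b_l)=\E_\pi\exp\sum_{l<l'}b_lb_{l'}Q_{l,l'},\qquad
\E\prod_{l\le n}\mathcal L^\infty(b_l)=\prod_{l<l'}e^{2\mu(b_lb_{l'})} .
\]
Each Taylor coefficient of the first expression is the mean of a fixed polynomial in the $Q_{l,l'}$. By \eqref{eq:Q}, it converges to the corresponding coefficient of the second. This is the convergence of the mixed moments.

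Since $L_0=1$, the first $k$ coefficients of the formal series $\log\mathcal L$ are fixed polynomials in $L_1,\dots,L_k$, and conversely. Their mixed moments therefore converge to those of the coefficients of $\log\mathcal L^\infty$. The latter are jointly Gaussian, so the method of moments gives convergence in law. The continuous mapping theorem carries it back to $(L_1,\dots,L_k)$.
\end{proof}

\subsection{The truncated second moment}

Write $\mu=\mu(\lambda)$ and $S^\infty=\mathcal L^\infty(\sqrt\lambda)$. Then $\log S^\infty\sim\normal(-\mu,2\mu)$, $\E S^\infty=1$ and $\E(S^\infty)^2=e^{2\mu}$. Let
\[
S_k=\sum_{d\le k}\lambda^{d/2}L_d,\qquad S_k^\infty=\sum_{d\le k}\lambda^{d/2}L_d^\infty .
\]
We know that $S_k\rightsquigarrow S_k^\infty$ for each $k$, and that $S_k^\infty\to S^\infty$ in $L^2$. Statement (ii) says that $L\rightsquigarrow S^\infty$, so it will follow from
\begin{equation}\label{eq:goal}
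\lim_{k\to\infty}\limsup_{N\to\infty}\E|L-S_k|=0 .
\end{equation}

Choose $\epsilon>0$ with $\lambda(1+M^2\epsilon/3)<1$, and let
\[
\widetilde L=L\,\big\langle\indi\{|R_{1,2}|<\epsilon\}\big\rangle ,
\]
where the bracket is the posterior average given $\bY$. Then $0\le\widetilde L\le L$, and Proposition~\ref{prop:tail} gives
\begin{equation}\label{eq:first}
\E(L-\widetilde L)=\nu_1(|R_{1,2}|\ge\epsilon)\longrightarrow0 .
\end{equation}
Under the prior, Bernstein's inequality bounds the probability that $|R_{1,2}|\ge y$ by $2\exp\big(-\frac{Ny^2}{2(1+M^2\epsilon/3)}\big)$ for $0\le y\le\epsilon$. Since $Q\le NR^2/2$, the variables $\indi\{|R_{1,2}|<\epsilon\}e^{\lambda Q_{1,2}}$ are bounded in $L^p$ for some $p>1$. So by \eqref{eq:Q},
\begin{equation}\label{eq:second}
\E\widetilde L^2\le\E[L\widetilde L]=\E_\pi\big[\indi\{|R_{1,2}|<\epsilon\}e^{\lambda Q_{1,2}}\big]\longrightarrow e^{2\mu}.
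\end{equation}

By orthogonality, $\E[LS_k]=\E S_k^2$ and $\E[LS_k^2]=\E[S_{2k}S_k^2]$. The last quantity is bounded in $N$ by Lemma~\ref{lem:coef}. Hence, by Cauchy--Schwarz and \eqref{eq:first},
\[
\big(\E[(L-\widetilde L)S_k]\big)^2\le\E(L-\widetilde L)\cdot\E[LS_k^2]\longrightarrow0 .
\]
Together with \eqref{eq:second} and Lemma~\ref{lem:coef}, this gives for fixed $k$
\[
\E(\widetilde L-S_k)^2=\E\widetilde L^2-\E S_k^2+2\E[(L-\widetilde L)S_k]\le\E(S^\infty)^2-\E(S_k^\infty)^2+o(1).
\]
Letting $N\to\infty$ and then $k\to\infty$, and using \eqref{eq:first} once more, we obtain \eqref{eq:goal}. This proves (ii).

Finally, $L\ge0$, $L\rightsquigarrow S^\infty$ and $\E L=1=\E S^\infty$, so $L$ is uniformly integrable. For bounded continuous $f$,
\[
\E_{\P_\lambda}f(\log L)=\E[Lf(\log L)]\longrightarrow\E[S^\infty f(\log S^\infty)].
\]
Tilting $\normal(-\mu,2\mu)$ by the density $e^x$ gives $\normal(\mu,2\mu)$. This proves (i).\qed

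\appendix
\section{Appendix}

We prove the uniqueness of $q^*$, by the envelope argument of \citet{lm}, and then Lemma~\ref{lem:scalar}. Put $f(\lambda,r)=\psi(r)-r^2/(4\lambda)$, so that $\phi_{\RS}(\lambda)=\max_{r\ge0}f(\lambda,r)$. The maximum is attained because $\psi'$ is bounded. If $r$ is a maximizer at $\lambda$, then $f(\cdot,r)$ touches $\phi_{\RS}$ from below at $\lambda$. So $\phi_{\RS}'(\lambda)=r^2/(4\lambda^2)$ whenever this derivative exists, and this determines $r$.

Let $\lambda<\lambda_c$. There is $\lambda'>\lambda$ with $q^*(\lambda')=0$, so that $0\le\psi(r)\le r^2/(4\lambda')$ for all $r\ge0$. Hence $\phi_{\RS}=0$ on $(0,\lambda']$, $\lambda\in\A$ and $q^*(\lambda)=0$. The same bound gives $\psi'(0)=0$ and $2\lambda\psi''(0)\le\lambda/\lambda'<1$.

Now let $\lambda\in\A$ with $\lambda>\lambda_c$. Then $r=\lambda q>0$, so $\partial_rf(\lambda,r)=0$, which is $q=2\psi'(\lambda q)$. For any real $w$, the function $\eta\mapsto\phi_{\RS}(\lambda+\eta)-f(\lambda+\eta,r+w\eta)$ has a local minimum at $\eta=0$. Therefore
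\[
\phi_{\RS}''(\lambda)\ge\partial_\lambda^2f(\lambda,r)+\frac{r}{\lambda^2}\,w+\Big(\psi''(r)-\frac1{2\lambda}\Big)w^2 .
\]
Since $r>0$, the right side stays bounded above as $w\to+\infty$ only if $2\lambda\psi''(r)<1$.\qed

\end{document}
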